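\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{hypothesis}[proposition]{Hypothesis}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HX}{\mathcal{H}^2_X}
\newcommand{\one}{\mathbf{1}}
\newcommand{\all}{\mathrm{all}}

\title{Incentives in finite state Stackelberg mean field games:\\ A linear representation approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
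\maketitle

\begin{abstract}
Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere characterize the equilibria of a finite state extended mean field game by a McKean--Vlasov backward equation, and thereby turn a principal's problem into a control problem. We give a short proof that uses one linear representation, proved here from scratch, and one deviation of the agent. No nonlinear equation is solved, and no comparison theorem, stability estimate or Lipschitz condition is needed. We assume rates bounded above and away from zero on a fixed graph, a unique measurable minimizer of the Hamiltonian, square integrable costs and, for the principal's problem, an invertible utility. The two formulations of that problem have the same value when the same policies are admitted in both. The argument also reduces the extended game to a non-extended one satisfying the same hypotheses, provided their coefficients agree along the equilibrium flows of both games. A two-state example shows that neither proviso can be dropped.
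\end{abstract}

\noindent{\small\textbf{Keywords.} Mean field game, Stackelberg equilibrium, martingale representation, policy improvement.}

\noindent{\small\textbf{AMS subject classifications.} 91A16, 91A65, 60J27, 92D30.}

\section{Introduction}

A regulator facing an epidemic can reward or penalize individuals, but cannot choose their behavior for them. Aurell, Carmona, Dayan{\i}kl{\i} and Lauri\`ere \cite{ACDL} model this situation as a Stackelberg game. A principal announces a policy, and the population responds with a Nash equilibrium of a finite state mean field game (MFG). The game is \emph{extended}: agents interact through the joint law of actions and states.

The central theoretical result of \cite{ACDL}, on which its algorithm rests, has two parts. The equilibria are the solutions of a McKean--Vlasov backward stochastic differential equation (BSDE) \cite[Prop.~2.7]{ACDL}. Consequently, the principal's problem is an optimal control problem for that equation run forward in time \cite[Prop.~2.9]{ACDL}. A companion result replaces certain extended games by non-extended ones \cite[Prop.~2.12]{ACDL}. We derive all three from one identity. The last two need qualifications, which we spell out in Section~\ref{sec:contrib}.

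\subsection{The SIR example and the idea of the proof}\label{sec:sir}

In the motivating example of \cite{ACDL} the states are $S$, $I$, $R$, and the action is a contact factor $a\in[0,1]$. If $\rho$ is the action-state law of the population, the rates are
\begin{equation}\label{eq:sir}
S\to I:\ \beta a\int a'\rho(da',I),\qquad I\to R:\ \gamma,\qquad R\to S:\ \eta .
\end{equation}
In state $i$ an agent pays, per unit of time, a positive multiple of $(a-\lambda^{(i)}_t)^2$, where $\lambda$ is the principal's recommendation. Being infected costs an additional constant. At the end the agent receives a payment $\xi$ that may depend on their whole path.

The usual analysis first constructs the agent's \emph{optimal} continuation cost, which solves a nonlinear BSDE. But to characterize an equilibrium we need not construct an optimal strategy, because one is given. It suffices to record how the continuation cost \emph{of that strategy} changes when the agent changes state. This is a linear problem, and its solution is a process $Z$. We then let the agent deviate to the action that minimizes the Hamiltonian at $Z$. The deviation is strictly profitable unless it coincides with the given strategy. So they coincide, and the linear equation is already the nonlinear one.

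\subsection{Related literature}

\subsubsection{Finite state MFGs and BSDEs}

For Propositions 2.7 and 2.9, the paper \cite{ACDL} refers to the proof of Carmona and Wang \cite[Thms.~3.6--3.7]{CW1}, which is the closest earlier argument. That proof rests on the solution of the agent's problem in \cite{CW2}, and through it on the existence, uniqueness and comparison theorems of Cohen and Elliott \cite{CE1,CE2}. It solves a nonlinear and a linear BSDE, identifies their integrands, and concludes with the Lipschitz continuity of the minimizer. The argument for \cite[Prop.~2.12]{ACDL} adds an It\^o computation on the difference of two densities, a BSDE stability estimate and Gronwall's lemma.

Confortola, Fuhrman and Jacod \cite{CFJ} avoid martingale representation in the control of point processes. They still solve the nonlinear BSDE, by a system of ordinary differential equations and weighted a priori estimates. Liu and Dayan{\i}kl{\i} \cite{LD} recently studied a Markovian epidemic Stackelberg game through forward-backward ordinary differential equations.

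\subsubsection{Contract theory and policy improvement}

The devices we use are classical. Representing the continuation value of a given strategy and testing one deviation is Sannikov's proof of incentive compatibility for a single agent with Brownian noise \cite{San}; see Biais, Mariotti, Rochet and Villeneuve \cite{BMRV} for Poisson noise. It is one step of Howard's policy improvement \cite{How}. Treating $(Y_0,Z)$ as the principal's control comes from \cite{San,CPT}, and from \cite{EMP,CW1} in the mean field setting. Our Lemma~\ref{lem:rep} is a linear special case of \cite{CE1}. Its first half is martingale representation \cite{Jac}, and its second half is the standard small-interval argument. What we contribute is the observation that these pieces suffice for the results of \cite{ACDL}, including square integrability under the reference measure.

\subsubsection{Multiple equilibria}

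In \cite{EMP,CW1} the principal selects among the equilibria, whereas \cite{ACDL} admits only policies with exactly one equilibrium. Requiring uniqueness is known to be costly in static incentive problems \cite{Win}, and MFGs that reward imitation are known to have several equilibria \cite{BF}. Our two-state example combines these effects.

\subsection{Contributions and paper structure}\label{sec:contrib}

Our first contribution is the proof, which is all in Appendix~\ref{app:A}. Apart from the change of measure that defines the model, it uses only the basic properties of compensated jump integrals and a Neumann series. It gives \cite[Prop.~2.7]{ACDL} in full, with the conventions of Remark~\ref{rem:conv}, and without the Lipschitz Hypotheses 2.3(ii), 2.4 and 2.6 of that paper.

The second contribution is to settle the scope of the other two statements.
\begin{itemize}
\item We prove the equality of values in \cite[Prop.~2.9]{ACDL} for every class of policies, imposed on both problems. Read literally, that proposition requires a unique equilibrium in one problem only, and in that form it is false.
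\item We prove \cite[Prop.~2.12]{ACDL} when the non-extended game also satisfies the standing hypotheses and the coefficients of the two games agree along both equilibrium flows. Agreement along the extended equilibrium alone is not enough, and the additional agreement is necessary as well as sufficient.
\end{itemize}

Section~\ref{sec:model} presents the model and the results. Section~\ref{sec:ex} treats the SIR model and the counterexample; the main proof does not depend on it. Proofs are collected in the appendices.

\section{The model}\label{sec:model}

\subsection{Preliminaries}

Let $E=\{e_1,\dots,e_m\}$ be the standard basis of $\RR^m$, let $A=[0,1]$, and let $\mathcal R=\mathcal P(A\times E)$. We identify $e_i$ with $i$ when convenient and write $*$ for transposition. A \emph{flow} is a measurable map $\rho:[0,T]\to\mathcal R$, and $p_t$ denotes the state marginal of $\rho_t$.

Fix a set $G$ of pairs $(i,j)$ with $i\ne j$. Let $X$ be the canonical process on the $E$-valued c\`adl\`ag paths, with natural filtration $(\F_t)_{t\le T}$. Under $\PP$ it is a Markov chain with a given initial law, whose rate matrix $Q^0$ has off-diagonal entries $\one_G(i,j)$. Put
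\[
\M_t=X_t-X_0-\int_0^t(Q^0)^*X_{s-}\,ds,\qquad \|z\|_{e_i}^2=\sum_{j:(i,j)\in G}(z_j-z_i)^2 .
\]
Let $\HX$ be the Hilbert space of predictable $\RR^m$-valued processes with $\E\int_0^T\|Z_t\|^2_{X_{t-}}dt<\infty$, modulo those of norm zero. The process $\M$ is a martingale, and $Z\mapsto\int_0^TZ_t^*d\M_t$ is an isometry from $\HX$ into $L^2(\PP)$. The set $\mathbb A$ of \emph{strategies} consists of the predictable $A$-valued processes. For processes, ``a.e.'' refers to $d\PP\otimes dt$.

\begin{hypothesis}[Bounds on the rates]\label{hyp:q}
The rate matrix $Q(t,a,\rho)=[q(t,i,j,a,\rho)]_{i,j}$ is measurable. Its entries lie in $[C_1,C_2]$ for $(i,j)\in G$, where $0<C_1\le C_2<\infty$. Its other off-diagonal entries vanish.
\end{hypothesis}

For a strategy $\alpha$ and a flow $\rho$, write $q_t(i,j)=q(t,i,j,\alpha_t,\rho_t)$ and set
\begin{equation}\label{eq:L}
L^{\alpha,\rho}=\exp\Big(\int_0^T\sum_{j:(X_{t-},j)\in G}\big(1-q_t(X_{t-},j)\big)dt\Big)\prod_{t:X_t\neq X_{t-}}q_t(X_{t-},X_t).
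\end{equation}
This is the stochastic exponential $\mathcal E_T$ of \cite{ACDL}. By Girsanov's theorem for point processes \cite[Ch.~VI]{Bre}, $\QQ^{\alpha,\rho}=L^{\alpha,\rho}\,\PP$ is a probability measure that agrees with $\PP$ on $\F_0$, and under it the jumps from $e_i$ to $e_j$ have intensity $\one_{\{X_{t-}=e_i\}}q_t(i,j)$. It is equivalent to $\PP$ because $C_1>0$. It depends only on the a.e.\ class of the rates, since almost surely no jump falls in a given predictable null set. We denote its expectation by $\E^{\alpha,\rho}$.

\subsection{The Stackelberg extended MFG}

Let $f$ be a measurable running cost and $U:\RR\to\RR$ a Borel utility. Let $\Lambda$ be the set of measurable $\lambda:[0,T]\to\RR^m_+$ such that $\int_0^T|f(t,X_t,\alpha_t,\rho_t;\lambda_t)|dt\in L^2(\PP)$ for all strategies and flows.\footnote{For $f$ Lipschitz in $(a,\rho)$, as in \cite{ACDL}, it is enough that $t\mapsto f(t,e_i,a,\rho;\lambda_t)$ be integrable for each $i$ and one $(a,\rho)$.} A \emph{policy} is a pair $(\lambda,\xi)$ with $\lambda\in\Lambda$ and $\xi$ an $\F_T$-measurable variable such that $U(\xi)\in L^2(\PP)$. The agent's cost is
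\[
J^{\lambda,\xi}(\alpha,\rho)=\E^{\alpha,\rho}\Big[\int_0^Tf(t,X_t,\alpha_t,\rho_t;\lambda_t)dt-U(\xi)\Big].
\]

\begin{definition}\label{def:nash}
A pair $(\alpha,\rho)$ is a mean field Nash equilibrium, written $(\alpha,\rho)\in\N(\lambda,\xi)$, if $\alpha$ minimizes $J^{\lambda,\xi}(\cdot,\rho)$ over $\mathbb A$ and $\rho_t=\QQ^{\alpha,\rho}\circ(\alpha_t,X_t)^{-1}$ for all $t$. Equilibria that agree a.e.\ are counted as one.
\end{definition}

Given measurable functions $c_0,f_0,C_0$, the principal's cost is
\[
J_0(\lambda,\xi,\alpha,\rho)=\int_0^T\big(c_0(t,p_t)+f_0(t,\lambda_t)\big)dt+C_0(p_T)+\E^{\alpha,\rho}[\xi].
\]
Infima of $J_0$ run over arguments for which it is defined, and $\inf\emptyset=+\infty$. For a class $\K$ of policies and a reservation cost $\kappa$, the principal's value is
\[
V_\K(\kappa)=\inf\big\{J_0(\lambda,\xi,\alpha,\rho):\ (\lambda,\xi)\in\K,\ (\alpha,\rho)\in\N(\lambda,\xi),\ J^{\lambda,\xi}(\alpha,\rho)\le\kappa\big\}.
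\]
We write $V_\all$ when all policies are admitted, which is the convention of \cite{CW1}. The value called $V$ in \cite{ACDL} is $V_{\mathcal C}$, where $\mathcal C$ is the class of policies with exactly one equilibrium.

\subsection{Analysis of the game}

For fixed $\lambda$, the agent's Hamiltonian is
\[
H(t,x,z,a,\rho)=x^*\big(Q(t,a,\rho)-Q^0\big)z+f(t,x,a,\rho;\lambda_t).
\]

\begin{hypothesis}[Unique minimizer]\label{hyp:min}
The map $a\mapsto H(t,x,z,a,\rho)$ has exactly one minimizer $\hat a(t,x,z,\rho)$ in $A$, and $\hat a$ is measurable.
\end{hypothesis}

Let $\hat H(t,x,z,\rho)$ be the minimum, and consider the system
\begin{equation}\label{eq:sys}
\left\{
\begin{aligned}
Y_t&=Y_0-\int_0^t\hat H(s,X_{s-},Z_s,\rho_s)ds+\int_0^tZ_s^*d\M_s,\\
\alpha_t&=\hat a(t,X_{t-},Z_t,\rho_t),\qquad \rho_t=\QQ^{\alpha,\rho}\circ(\alpha_t,X_t)^{-1}.
\end{aligned}
\right.
\end{equation}
In a \emph{solution} $(Y,Z,\alpha,\rho)$, the variable $Y_0$ is $\F_0$-measurable, $Z\in\HX$, $\alpha\in\mathbb A$, $\rho$ is a flow, and the equation for $\alpha$ holds a.e.\footnote{If $f$ is continuous in $(a,\rho)$, as in \cite{ACDL}, it can be made to hold everywhere. On the null set of times at which it fails with positive probability, put $Z_t=0$ and $\rho_t=\mu_t(a):=\sum_ip_t(e_i)\delta_{(a_i,e_i)}$. Here $a\in A^m$ is the lexicographically smallest fixed point of the continuous map $a\mapsto(\hat a(t,e_i,0,\mu_t(a)))_i$, which has one by Brouwer's theorem. Then redefine $\alpha$ by its equation.} Every solution satisfies $\sup_t\E[Y_t^2]<\infty$. With the terminal condition $Y_T=-U(\xi)$, the system is the McKean--Vlasov BSDE \cite[(2.4)]{ACDL}. With $(Y_0,Z,\lambda)$ prescribed, it is the forward system \cite[(2.11)]{ACDL}.

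\begin{remark}\label{rem:conv}
We make the following conventions explicit. The terminal value is $-U(\xi)$, as in \cite{CW1} and \cite[(2.12)]{ACDL}. The condition $U(\xi)\in L^2(\PP)$ is that of \cite{CW1}, and no solution can have this terminal value without it. The seminorm $\|\cdot\|_{e_i}$ is the one given by the quadratic variation of $\M$. Integrands are predictable rather than left-continuous, as martingale representation requires.
\end{remark}

The next two propositions form the main result.

\begin{proposition}\label{prop:nash}
Assume Hypotheses~\ref{hyp:q} and~\ref{hyp:min}, and let $(\lambda,\xi)$ be a policy. Then $(\alpha,\rho)\in\N(\lambda,\xi)$ if and only if \eqref{eq:sys} has a solution $(Y,Z,\alpha,\rho)$ with $Y_T=-U(\xi)$. Every such solution satisfies $J^{\lambda,\xi}(\alpha,\rho)=\E[Y_0]$.
\end{proposition}

If $U$ is a bijection of $\RR$, its inverse is Borel, and we define the control problem
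\[
\widetilde V_\K(\kappa)=\inf J_0\big(\lambda,U^{-1}(-Y_T),\alpha,\rho\big).
\]
The infimum is over $\lambda\in\Lambda$ and the solutions of \eqref{eq:sys} with $\E[Y_0]\le\kappa$ and $(\lambda,U^{-1}(-Y_T))\in\K$. The last constraint is void for $\widetilde V_\all$, which is the value called $\widetilde V$ in \cite{ACDL}.

\begin{proposition}\label{prop:value}
Assume Hypotheses~\ref{hyp:q} and~\ref{hyp:min}, and that $U$ is a bijection. Then $V_\K(\kappa)=\widetilde V_\K(\kappa)$ for every class $\K$ and every $\kappa$. In particular,
\[
\widetilde V_\all=V_\all\le V_{\mathcal C}=\widetilde V_{\mathcal C},
\]
with equality throughout if no policy has more than one equilibrium.
\end{proposition}

Finally, fix a policy and consider a second, non-extended game.

\begin{hypothesis}[The non-extended game]\label{hyp:bar}
The coefficients $\bar Q(t,a,p)$ and $\bar f(t,x,a,p;\lambda_t)$ involve only the state marginal $p$. They satisfy Hypothesis~\ref{hyp:q}, the integrability condition defining $\Lambda$, and Hypothesis~\ref{hyp:min} with minimizer $\bar a$.
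\end{hypothesis}

These properties are used tacitly in \cite[App.~A]{ACDL}, where the BSDE characterization is applied to the second game. Let $\bar\N(\lambda,\xi)$ be the set of equilibria of that game. Its elements are the non-extended equilibria $(\bar\alpha,\bar p)$ of \cite{ACDL}, each recorded with the joint laws $\bar\rho_t$ of $(\bar\alpha_t,X_t)$. We say that the games \emph{agree along} a flow $\rho$ if, for almost every $t$, all $(x,z)$, and $a=\hat a(t,x,z,\rho_t)$,
\begin{equation}\label{eq:agree}
\bar a(t,x,z,p_t)=a,\quad \bar f(t,x,a,p_t;\lambda_t)=f(t,x,a,\rho_t;\lambda_t),\quad \bar Q(t,a,p_t)=Q(t,a,\rho_t).
\end{equation}

\begin{proposition}\label{prop:red}
Assume Hypotheses~\ref{hyp:q}, \ref{hyp:min} and~\ref{hyp:bar}.
\begin{itemize}
\item[(i)] If the games agree along $\rho$, then $(\alpha,\rho)\in\N(\lambda,\xi)$ if and only if $(\alpha,\rho)\in\bar\N(\lambda,\xi)$.
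\item[(ii)] Suppose that \eqref{eq:sys} with $Y_T=-U(\xi)$ has a solution $(\hat Y,\hat Z,\hat\alpha,\hat\rho)$, unique up to null sets, and that the games agree along $\hat\rho$. Then $(\hat\alpha,\hat\rho)$ is an equilibrium of both games. A pair $(\bar\alpha,\bar\rho)\in\bar\N(\lambda,\xi)$ satisfies $\bar\alpha=\hat\alpha$ and $\bar p=\hat p$ a.e.\ if and only if the games agree along $\bar\rho$.
\end{itemize}
\end{proposition}

The identities \eqref{eq:agree} are those of \cite[Hyp.~2.10(ii)]{ACDL}, which quantifies over all $\rho\in\mathcal R$ but displays them at $\hat\rho_t$. If they hold for all $\rho$, part (ii) gives the whole conclusion of \cite[Prop.~2.12]{ACDL}, without the Lipschitz condition \cite[Hyp.~2.10(iii)]{ACDL}. If they hold only at $\hat\rho_t$, that conclusion can fail, as we show below.

\section{Examples}\label{sec:ex}

\subsection{The SIR model}

The infection rate in \eqref{eq:sir} can vanish, so it violates the lower bound assumed here and in \cite{ACDL}. The following still holds.

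\begin{proposition}\label{prop:sir}
\leavevmode
\begin{itemize}
\item[(i)] The equality $V_\all=\widetilde V_\all$ of Proposition~\ref{prop:value} remains true if $C_1=0$ is allowed in Hypothesis~\ref{hyp:q}.
\item[(ii)] For every policy, the SIR game of Section~\ref{sec:sir} has the same equilibria as the non-extended game obtained by changing the infection rate to $\beta a(\lambda_t^{(I)}\wedge1)p(I)$.
\end{itemize}
\end{proposition}

\subsection{A two-state model with imitation}

Let $m=2$, $G=\{(1,2)\}$, $X_0=e_1$, $T=2$ and $U(\xi)=\xi$. Write $a=\frac12+u$. Let $\Pi$ be the projection onto $[-\frac12,\frac12]$, and let $g(r)=100\,\Pi(-\log r)$ with $g(0)=50$. Take
\begin{equation}\label{eq:ex}
\begin{gathered}
q(t,1,2,a,\rho)=1+u\one_{\{t\le1\}},\qquad f=\tfrac12u^2+\one_{\{t>1,\,x=e_1\}}\,g\big(e^tp(e_1)\big),\\
c_0(t,p)=-\one_{\{t>1\}}\,p(e_1)\,g\big(e^tp(e_1)\big),\qquad f_0=C_0=0.
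\end{gathered}
\end{equation}
The more agents leave $e_1$ before time $1$, the more it costs to be there afterwards. The Hamiltonian is minimized at $u=\Pi(z_1-z_2)\one_{\{t\le1,\,x=e_1\}}$, and Hypotheses 2.3--2.6 and 2.8 of \cite{ACDL} all hold. Neither the rate nor the minimizer involves $\rho$, so each $(Y_0,Z,\lambda)$ determines one solution of \eqref{eq:sys}, up to null sets.

\begin{proposition}\label{prop:ex}
\leavevmode
\begin{itemize}
\item[(i)] In the model \eqref{eq:ex}, $\widetilde V_\all(\kappa)=-\kappa$ and $V_{\mathcal C}(\kappa)\ge-\kappa+e^{-3/2}/128$.
\item[(ii)] Let $\xi=0$. Take \eqref{eq:ex} as the non-extended game, and the same model with $g$ replaced by $0$ as the extended game. Then \cite[Hyp.~2.10]{ACDL} holds with its identities imposed along $\hat\rho$, but some non-extended equilibrium has $\bar p_t\ne\hat p_t$ for all $t\in[1,2]$.
\end{itemize}
\end{proposition}

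The step of \cite[App.~A]{ACDL} affected by (ii) is the last use of Gronwall's lemma. The estimates there lead to $\|\hat p_t-\bar p_t\|^2\le C\int_0^T\|\hat p_s-\bar p_s\|^2ds$, where the integral runs to $T$ rather than to $t$. By Proposition~\ref{prop:sir}(ii), the reduction of the SIR game is nevertheless valid.

\section{Conclusions}

The BSDE characterization of equilibria and the reformulation of the principal's problem follow from a linear representation of the cost of one strategy and a single deviation from it. The flow stays fixed throughout the argument, so no regularity in the mean field is needed and extended games cost nothing extra. The argument does not give existence or uniqueness of an equilibrium for a prescribed policy. It would be useful to know when the principal can enforce uniqueness at no cost, that is, when $V_{\mathcal C}=V_\all$.

\appendix

\section{Proofs for Section~\ref{sec:model}}\label{app:A}

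Fix a policy and a flow $\rho$, and drop them from the notation. Put
\[
f_t(a)=f(t,X_{t-},a,\rho_t;\lambda_t),\quad H_t(z,a)=H(t,X_{t-},z,a,\rho_t),\quad b^\alpha_t=\big(Q(t,\alpha_t,\rho_t)-Q^0\big)^*X_{t-}.
\]
Then $H_t(z,\alpha_t)=f_t(\alpha_t)+z^*b^\alpha_t$, and $|z^*b_t^\alpha|\le K\|z\|_{X_{t-}}$ with $K=\sqrt m\,(1\vee C_2)$.

The number $N$ of jumps of $X$ is dominated under $\PP$ by a Poisson variable, and \eqref{eq:L} gives $L^\alpha\le e^{mT}(1\vee C_2)^N$. Hence $L^\alpha\in L^2(\PP)$, and so $L^2(\PP)\subset L^1(\QQ^\alpha)$. For $Z\in\HX$ it follows that
\begin{equation}\label{eq:mean}
\E^\alpha\int_0^TZ_t^*d\M_t=\E^\alpha\int_0^TZ_t^*b_t^\alpha\,dt .
\end{equation}
Indeed, the difference of the two integrals is $\sum_tZ_t^*\Delta X_t$ minus its $\QQ^\alpha$-compensator. This has mean zero because the rates are bounded and $\E^\alpha\int_0^T\|Z_t\|_{X_{t-}}dt<\infty$.

\begin{lemma}\label{lem:rep}
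For every $\alpha\in\mathbb A$ and $\zeta\in L^2(\F_T,\PP)$ there are an $\F_0$-measurable $Y_0$ and $Z\in\HX$ with
\[
\zeta=Y_0+\int_0^TZ_t^*(d\M_t-b_t^\alpha dt).
\]
\end{lemma}

\begin{proof}
Fix $s<t$. The map $I(y,Z)=y+\int_s^tZ_r^*d\M_r$ is an isometry from $L^2(\F_s)\oplus\HX(s,t]$ into $L^2(\F_t)$, so its range is closed. We show that the range is dense. Let $s=t_0<\dots<t_n\le t$ and $\mathcal G_k=\F_s\vee\sigma(X_{t_1},\dots,X_{t_k})$. A bounded $\mathcal G_k$-measurable variable has the form $c^*X_{t_k}$, with $c$ bounded and $\mathcal G_{k-1}$-measurable. With $Z_r=e^{(t_k-r)Q^0}c$, the product rule gives
\[
c^*X_{t_k}=Z_{t_{k-1}}^*X_{t_{k-1}}+\int_{t_{k-1}}^{t_k}Z_r^*d\M_r .
\]
The first term on the right is bounded and $\mathcal G_{k-1}$-measurable. By induction, the range contains every bounded $\mathcal G_n$-measurable variable. As the times vary these are dense in $L^2(\F_t)$, so $I$ is unitary.

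By the Cauchy--Schwarz inequality, $B(y,Z)=\int_s^tZ_r^*b_r^\alpha dr$ has operator norm at most $K\sqrt{t-s}$. So $I-B$ is invertible whenever $K^2(t-s)<1$. Cut $[0,T]$ into finitely many such intervals and invert on each in turn, from the last to the first.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nash}]
Consider, for a strategy $\alpha$, the linear equation
\begin{equation}\label{eq:lin}
-U(\xi)=Y_0-\int_0^TH_t(Z_t,\alpha_t)dt+\int_0^TZ_t^*d\M_t .
\end{equation}
Lemma~\ref{lem:rep} with $\zeta=\int_0^Tf_t(\alpha_t)dt-U(\xi)$ shows that it has a solution $(Y_0,Z)$. Take any solution and any other strategy $\alpha'$. Add $\int_0^Tf_t(\alpha'_t)dt$ to both sides and apply \eqref{eq:mean} under $\QQ^{\alpha'}$ to get
\begin{equation}\label{eq:key}
J(\alpha')=\E[Y_0]+\E^{\alpha'}\int_0^T\big(H_t(Z_t,\alpha'_t)-H_t(Z_t,\alpha_t)\big)dt .
\end{equation}
In particular $J(\alpha)=\E[Y_0]$.

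Suppose that $(Y,Z,\alpha,\rho)$ solves \eqref{eq:sys} with $Y_T=-U(\xi)$. Then \eqref{eq:lin} holds, and the integrand in \eqref{eq:key} is nonnegative a.e.\ for every $\alpha'$. So $\alpha$ is optimal, and $(\alpha,\rho)$ is an equilibrium.

Conversely, let $(\alpha,\rho)$ be an equilibrium. Solve \eqref{eq:lin} and choose $\alpha'_t=\hat a(t,X_{t-},Z_t,\rho_t)$. The integrand in \eqref{eq:key} is now nonpositive, and it is negative wherever $\alpha'\ne\alpha$. Since $J(\alpha')\ge J(\alpha)$, we get
\begin{equation}\label{eq:ae}
\alpha'=\alpha\qquad d\QQ^{\alpha'}\otimes dt\text{-a.e.}
\end{equation}
As $\QQ^{\alpha'}$ is equivalent to $\PP$, this holds a.e. Thus $H_t(Z_t,\alpha_t)=\hat H(t,X_{t-},Z_t,\rho_t)$ a.e. Define $Y$ by the first line of \eqref{eq:sys}. Then $(Y,Z,\alpha,\rho)$ is a solution, and \eqref{eq:lin} says that $Y_T=-U(\xi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
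Given $\lambda$ and a solution of \eqref{eq:sys}, put $\xi=U^{-1}(-Y_T)$. Then $(\lambda,\xi)$ is a policy because $Y_T\in L^2(\PP)$. By Proposition~\ref{prop:nash}, the quadruples $(\lambda,\xi,\alpha,\rho)$ so obtained are exactly those with $(\alpha,\rho)\in\N(\lambda,\xi)$, and $\E[Y_0]=J^{\lambda,\xi}(\alpha,\rho)$. Hence $V_\K(\kappa)$ and $\widetilde V_\K(\kappa)$ are infima of $J_0$ over the same set. The remaining assertions follow from the definition of $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
(i) By \eqref{eq:agree}, the two games have, along $\rho$, the same minimizer, the same minimized Hamiltonian, and the same rates at the minimizer. Their systems \eqref{eq:sys} therefore have the same solutions with flow $\rho$. Apply Proposition~\ref{prop:nash} to each game.

(ii) By Proposition~\ref{prop:nash}, $(\hat\alpha,\hat\rho)$ is the only element of $\N(\lambda,\xi)$, and by (i) it lies in $\bar\N(\lambda,\xi)$. If the games agree along $\bar\rho$, then (i) puts $(\bar\alpha,\bar\rho)$ in $\N(\lambda,\xi)$, so it equals $(\hat\alpha,\hat\rho)$ a.e. Conversely, if $(\bar\alpha,\bar p)=(\hat\alpha,\hat p)$ a.e., the two pairs induce the same law in the non-extended game. Then $\bar\rho_t=\hat\rho_t$ for almost every $t$, and the games agree along $\bar\rho$.
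\end{proof}

\section{Proofs for Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:sir}]
(i) The bound $C_1>0$ was used only after \eqref{eq:ae}. So solutions of \eqref{eq:sys} still give equilibria, and $V_\all\le\widetilde V_\all$.

For the reverse inequality, take an equilibrium $(\alpha,\rho)$ and construct $Y_0,Z,\alpha'$ as before. By \eqref{eq:ae}, $\QQ^{\alpha'}$-almost surely no jump occurs while $\alpha\ne\alpha'$. Hence $L^\alpha=L^{\alpha'}$ holds $\QQ^{\alpha'}$-a.s., and so $L^\alpha\ge L^{\alpha'}$ holds $\PP$-a.s. Both densities have mean one, so $\QQ^\alpha=\QQ^{\alpha'}$. Thus $(\alpha'_t,X_t)$ has law $\rho_t$ for almost every $t$, and we reset $\alpha'_t=\alpha_t$ at the other times. This gives a solution $(Y,Z,\alpha',\rho)$ of \eqref{eq:sys} with $\E[Y_0]=J(\alpha)$ and $Y_T=-U(\xi)$ $\QQ^\alpha$-a.s. It has the same cost for the principal.

(ii) In both games, the action of an infected agent does not affect that agent's rates. An optimal strategy therefore equals $\lambda_t^{(I)}\wedge1$ on $\{X_{t-}=I\}$, almost everywhere under its own law. So every equilibrium flow of either game satisfies $\int a\,\rho_t(da,I)=(\lambda_t^{(I)}\wedge1)p_t(I)$ for almost every $t$. Against such a flow, the agent's problems in the two games are identical.
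\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
\emph{Best responses.} Let $\tau$ be the jump time, with $\tau=\infty$ if there is no jump. A payment has the form $\xi=\phi(\tau)$ with $\phi$ square integrable on $(0,2)$. Up to $\tau$, a strategy is a deterministic function $u(t)$. If the population uses it and $\theta=\int_0^1u(t)dt$, then $p_t(e_1)=e^{-t-\theta}$ for $t\ge1$. The interaction term is then $100\,\theta\,\one_{\{t>1,\,x=e_1\}}$.

Let $h(z)=\max_{|u|\le1/2}\{(1+u)z-u^2/2\}$, so that $h'=1+\Pi\in[\frac12,\frac32]$. For $|\theta|\le\frac12$, let $y^\theta$ solve
\[
\dot y=h(y+\phi)\ \text{ on }[0,1],\qquad \dot y=y+\phi-100\,\theta\ \text{ on }[1,2],\qquad y_2=-\phi(\infty).
\]
Put $Z_t=(y_t^\theta,-\phi(t))$, and let $Y_t=y_t^\theta$ before $\tau$ and $Y_t=-\phi(\tau)$ from $\tau$ on. This pair satisfies the first line of \eqref{eq:sys} with $Y_T=-\xi$. By \eqref{eq:key}, the unique best response to $\theta$ is $u^\theta=\Pi(y^\theta+\phi)$ up to time $\tau\wedge1$, and $0$ afterwards. Equilibria thus correspond to the fixed points of
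\[
\Gamma(\theta)=\int_0^1u^\theta(t)dt\in[-\tfrac12,\tfrac12].
\]
For $\theta<\theta'$, the difference $w=y^{\theta'}-y^\theta$ satisfies $w_1=100(1-e^{-1})(\theta'-\theta)$. On $[0,1]$ it solves $\dot w=c_tw$ with $c_t\in[\frac12,\frac32]$. Therefore
\begin{equation}\label{eq:w}
14(\theta'-\theta)\le w_t\le100(\theta'-\theta),\qquad t\in[0,1].
\end{equation}
In particular $\Gamma$ is continuous.

\emph{A second equilibrium.} Suppose that $\theta$ is a fixed point with $\int_0^1(u^\theta)^2dt\le\frac1{64}$. Then $|\theta|\le\frac18$, and $\{t\le1:u^\theta(t)=-\frac12\}$ has measure at most $\frac1{16}$. On the rest of $[0,1]$ we have $y^\theta+\phi>-\frac12$, so \eqref{eq:w} with $\theta'=\frac14$ gives $u^{\theta'}=\frac12$ there. Thus $\Gamma(\frac14)\ge\frac7{16}>\frac14$, while $\Gamma(\frac12)\le\frac12$. So $\Gamma$ has a second fixed point in $(\frac14,\frac12]$.

(i) By the choice of $c_0$, every equilibrium satisfies $J_0+J=\frac12\E^{\alpha,\rho}\int_0^2(\alpha_t-\frac12)^2dt$. The probability of no jump before time $1$ is at least $e^{-3/2}$. So $J\le\kappa$ implies
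\[
J_0\ge-\kappa+\tfrac12e^{-3/2}\int_0^1u(t)^2dt .
\]
For $\xi=-\kappa$, the strategy $u=0$ is an equilibrium with $J=\kappa$ and $J_0=-\kappa$. Hence $\widetilde V_\all(\kappa)=V_\all(\kappa)=-\kappa$. For a policy in $\mathcal C$, the previous step forces $\int_0^1u^2dt>\frac1{64}$, which gives the bound on $V_{\mathcal C}$.

(ii) With $g$ replaced by $0$ and $\xi=0$, the only equilibrium is $u=0$, and $\hat p_t(e_1)=e^{-t}$. Equation \eqref{eq:lin} then reads $0=Y_0+\int_0^TZ_t^*d\M_t$, so the BSDE has the unique solution $Y=0$, $Z=0$. The games agree along $\hat\rho$ because $g(1)=0$. Their common minimizer is Lipschitz in $z$ and independent of $p$. Since $u=0$ is also an equilibrium of \eqref{eq:ex}, that game has a second equilibrium with $\theta>\frac14$. For it, $\bar p_t(e_1)=e^{-t-\theta}\ne\hat p_t(e_1)$ on $[1,2]$.
\end{proof}

\end{document}
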